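# Bursts and Explosions in Fourier-Neural Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what happens to a recurrent network with activation $\exp(ix)$ that is left running on random real inputs, such as Gaussian white noise. For almost all real weights, one of three things occurs. Either some initial state has a bounded reachable set, or the state almost surely grows like a tower of exponentials, or there is a stationary regime in which the level $R$ is exceeded with probability $\rho^{(1+o(1))\log^* R}$, where $1/2\le\rho<1$. The number $\rho$, and the choice between the last two cases, depend only on the signs and positions of the extreme entries in the columns of the weight matrix. We also extend McMullen's positive area theorem to a class of these networks, and find the sharp threshold between boundedness and explosion for wide networks with Gaussian weights and rationally independent input weights.

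**Keywords:** recurrent neural networks, stability, heavy tails, escaping sets

## 1 Introduction

Koplon and Sontag [7] proposed recurrent networks with the activation $\sigma(x)=\exp(ix)$, and showed how to compute their weights in closed form from short experiments. They set aside the real exponential because of its unstable dynamics. They tested their method on two networks, described as stable, which they ran for 15 and 20 steps on constant and on random inputs.

On the real axis $|\sigma|=1$. The state of such a network is complex, however, and off the real axis $\sigma$ grows exponentially. It is therefore natural to ask what a Fourier network does in the long run.

For almost all real weights, and for a large class of complex ones, we answer this for every network that can be driven out of all bounded sets. Large excursions take the form of *bursts*. During a burst one neuron dominates the others, the size of the state is roughly exponentiated at each step, and the dominant neuron moves according to an explicit finite Markov chain. If this chain can live forever, the network explodes almost surely. If it cannot, bursts recur, and the survival probabilities of the chain give the tail of the state distribution up to constant factors. The two test networks of [7] turn out to illustrate the two cases.

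### Comparison With Iteration in One Variable

The closest earlier work concerns entire functions of one variable. McMullen [8] proved that the points escaping to infinity under $\sin(az+b)$ form a set of positive area. For $\lambda e^z$ the escaping set has area zero; see Eremenko and Lyubich [5]. Sixsmith [10], Bergweiler and Chyzhykov [2], and Bergweiler [1] extended McMullen's theorem to classes of functions that include sums of exponentials, and [3] is a recent survey. Urbański and Zdunik [12] treat $\lambda e^z$ with a random positive $\lambda$, and [4] studies recurrence for a single exponential map.

Iterating a sum of exponentials amounts to running an unforced network whose weight matrix has rank one. The polygons used below are then copies of the classical indicator diagram, with the origin adjoined, and the chain has no memory. We know of no corresponding results for matrices of higher rank, and of no earlier tail law on the scale $\log^* R$ for these systems.

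That tail law may be compared with Kesten's theorem [6] on random linear recursions. There the tails are powers of $R$, and the exponent depends on the size and distribution of the coefficients. Here the exponent depends on neither the gain of the network nor the distribution of the inputs.

### The Approach Here

The phase of the dominant neuron selects the next dominant neuron. The new phase is a rapidly oscillating function of the input, so it is nearly uniform and nearly independent of that selection. The errors in this description are summable along a burst, even after division by the probability that the burst lasts so long. An inequality of Nazarov [9] disposes of large states that have no dominant neuron. For the result without noise, we carry out McMullen's construction of nested squares along complex curves in the state space.

## 2 Main Results

As in [7], a *Fourier network* is a system
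$$
x(t+1)=\vec\sigma\big(Ax(t)+Bu(t)\big),\qquad y(t)=Cx(t),\qquad x(0)=x_0\in\mathbb C^n, \tag{1}
$$
where $\vec\sigma$ applies $\exp(i\,\cdot)$ to each coordinate. The matrix $A=(a_{jk})$ and the row $C$ may be complex. Throughout, the column $B=(b_j)$ and the scalar inputs $u(t)$ are real.

We write $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for the column of ones. By $\log^* R$ we mean the number of times that $\log$ must be applied to $R$ to obtain a number at most $1$.

Call the network *stable* if, for at least one initial state, the set of states reachable by finite input sequences is bounded. Otherwise call it *unstable*. Even this weak form of stability fails for quite moderate weights.

**Lemma 2.1** *(a) If $\sum_k|a_{jk}|\le 1/e$ for every $j$, the network is stable.*

*(b) Suppose that, for some $k$, we have $|a_{kk}|>1/e$ and $b_k\ne0$, and that no other $b_l$ is an integer multiple of $b_k$. Then the network is unstable.*

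The proof is in Section 3.

To describe unstable networks, put $a_{0k}=0$ and attach to column $k$ the polygon
$$
P_k=\operatorname{conv}\{a_{0k},a_{1k},\dots,a_{nk}\}\subset\mathbb C .
$$
The network is *regular* if

- (R1) the entries in each column of $A$ are distinct, and no zero entry of column $k$ is a vertex of $P_k$;
- (R2) the numbers $|b_1|,\dots,|b_n|$ are nonzero and distinct.

Under (R1), each vertex of $P_k$ equals $a_{jk}$ for exactly one $j\in\{0,\dots,n\}$. Let $p_{kj}$ be the exterior angle at that vertex divided by $2\pi$, and let $p_{kj}=0$ if $a_{jk}$ is not a vertex. Each end of a segment has exterior angle $\pi$. Thus $\sum_{j=0}^n p_{kj}=1$ and $p_{k0}\le1/2$.

The *burst chain* moves from neuron $k$ to neuron $j$ with probability $p_{kj}$, and dies with probability $p_{k0}$. Define
$$
Q=(p_{kj})_{1\le k,j\le n},\qquad s_k(m)=(Q^m\mathbf 1)_k,\qquad s(m)=\max_k s_k(m),
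$$
and let $\rho$ be the spectral radius of $Q$. Since $\frac12\mathbf 1\le Q\mathbf 1\le\mathbf 1$,
$$
\tfrac12 s_k(m)\le s_k(m+1)\le s_k(m). \tag{2}
$$
As $s(m)$ is an operator norm of $Q^m$, we have $s(m)\ge\rho^m$ and $s(m)^{1/m}\to\rho$. In particular $1/2\le\rho\le1$. If $Q$ is irreducible, $s(m)$ lies between constant multiples of $\rho^m$.

As for any substochastic matrix, $\rho=1$ exactly when there is a *closed set*: a nonempty set $S$ of neurons with $\sum_{j\in S}p_{kj}=1$ for all $k\in S$.

For real $A$ the chain is very simple. At $k$, toss a fair coin. On heads, move to the row of the largest positive entry of column $k$. On tails, move to the row of the most negative entry. If there is no entry of the required sign, die.

**Theorem 1** *Let the network be regular and unstable, and assume one of the following:*

*(a) $Q$ is irreducible or stochastic;*

*(b) $A$ is real with no zero entries, and $b_1,\dots,b_n$ are linearly independent over $\mathbb Q$.*

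*Let the inputs be independent, with a common density $f$ that is everywhere positive and of bounded variation.*

1. *If $\rho=1$, then for every $x_0$, almost surely $\log^*\|x(t)\|=t+O(1)$.*

2. *If $\rho<1$, there are $\kappa,K,t_0>0$ such that, for all $x_0$, all $R\ge1$ and all $t\ge\log^*R+t_0$,*
$$
\kappa\, s(\log^*R)\le \mathbb P\big(\|x(t)\|>R\big)\le K\, s(\log^*R). \tag{3}
$$
*A stationary distribution exists, and every stationary distribution satisfies (3). For every $x_0$, almost surely*
$$
\log^*\max_{t'\le t}\|x(t')\|\sim\frac{\log t}{\log(1/\rho)} . \tag{4}
$$

*If $C$ has no zero entries, the same estimates hold with $|y|$ in place of $\|x\|$.*

Almost every real pair $(A,B)$ is regular and satisfies (b), which gives the three alternatives in the abstract. Multiplying a column of $A$ by a nonzero number does not change $Q$. So the size of the weights affects whether the network is stable, but not which case of the theorem applies.

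Even the second case is severe for identification from a long record. When $C$ has no zero entries, the stationary output exceeds $R$ with probability at least $\kappa2^{-\log^*R}$, so no iterated logarithm of it has finite mean. By (4), its time averages are almost surely unbounded.

Explosion does not require noise.

**Theorem 2** *Suppose that $A$ satisfies (R1) and that $\rho=1$. For every fixed real input sequence, including the zero sequence, the set of $x_0\in\mathbb C^n$ with $\log^*\|x(t)\|=t+O(1)$ has infinite Lebesgue measure.*

Take $u=0$ and let $A$ have the rows $(\lambda,\mu)$ and $(-\lambda,-\mu)$, with $\lambda\mu\neq0$. Then $z=\lambda x_1+\mu x_2$ evolves by $z\mapsto\lambda e^{iz}+\mu e^{-iz}$, and we recover McMullen's theorem on the escaping set.

For wide random networks the boundary of stability can be located exactly.

**Theorem 3** *Let the entries of $A$ be independent real $N(0,\tau_n^2)$ variables, where*
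$$
\tau_n=g_n\sqrt{\frac{\pi}{2}}\;\frac{\log n}{n},\qquad g_n>0,
$$
*and let $b_1,\dots,b_n$ be linearly independent over $\mathbb Q$. The following hold with probability tending to one as $n\to\infty$.*

1. *If $\limsup g_n<1$, the set of states reachable from $0$ is bounded.*
2. *If $\liminf g_n>1$, the network is regular and unstable and $Q$ is stochastic. Under inputs as in Theorem 1, it therefore explodes almost surely from every initial state.*

Thus these networks explode at every fixed gain in the customary scaling $\tau_n\asymp n^{-1/2}$ of [11]. They can do so even when the spectral norm of $A$ tends to zero.

## 3 Proof of the Stability Lemma

Here and later it is convenient to observe the state just before the input rotates it. Put $w(t)=\vec\sigma(Ax(t))$ and $D(u)=\operatorname{diag}(e^{ib_1u},\dots,e^{ib_nu})$. Then $x(t+1)=D(u(t))w(t)$, so $|x_j(t+1)|=|w_j(t)|$. The input $u=u(t)$ takes $w=w(t)$ to $w^+=w(t+1)$, where
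$$
w^+=\vec\sigma\big(AD(u)w\big),\qquad \log|w_j^+|=-\operatorname{Im}\sum_l a_{jl}w_le^{ib_lu}. \tag{5}
$$

Under the hypothesis of (a), the set $\|x\|\le e$ is invariant.

For (b), fix $w$ and choose $u_0$ with $-\operatorname{Im}(a_{kk}w_ke^{ib_ku_0})=|a_{kk}w_k|$. Average $\log|w_k^+|$ over the inputs $u_0+2\pi r/b_k$, $1\le r\le N$. The term $l=k$ is constant. The averages of the other terms tend to zero as $N\to\infty$, because $b_l/b_k\notin\mathbb Z$. Hence
$$
\sup_u|w_k^+|\ge\exp|a_{kk}w_k|\ge e\,|a_{kk}|\,|w_k| .
$$
Since $w_k(0)\ne0$ and $e|a_{kk}|>1$, suitable inputs make $|w_k(t)|$ grow geometrically. ∎

## 4 The Anatomy of a Burst

In this section the network is regular and the inputs are as in Theorem 1. We regard (5) as a Markov chain on all of $\mathbb C^n$. The letters $K$ and $\kappa$ denote positive constants that depend only on the network and on $f$, and may change from line to line. The constant $R_0$ is taken sufficiently large.

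Choose $\alpha\ge1$ with $\|Ax\|\le\alpha\|x\|$, and put
$$
F_-(R)=e^{\sqrt R},\qquad F_+(R)=e^{\alpha R}.
$$
We always have $\|w^+\|\le F_+(\|w\|)$. For $R\ge R_0$,
$$
F_-(R)^{1/4}\ge\exp(R^{1/4}),\qquad 2\alpha F_+(R)\le\exp(2\alpha R),\qquad \log F_-(R)\ge4\log R .
$$
By induction, the $m$-fold iterates satisfy
$$
\exp^m(R^{1/4})\le F_-^m(R)\le F_+^m(R)\le\exp^m(2\alpha R),\qquad \log F_-^m(R)\ge4^m\log R. \tag{6}
$$
We shall also use that, for any partition of $\mathbb R$ into intervals $J$ of length $L$,
$$
\sum_J\sup_J f\le L^{-1}+\operatorname{Var}f. \tag{7}
$$

### Passing the Lead

A vector $w$ is a *spike*, with *leader* $k$, *height* $R$ and *phase* $\arg w_k$, if
$$
|w_k|=R>e\qquad\text{and}\qquad |w_l|<R/(\log R)^2\quad\text{for }l\ne k .
$$
The spikes with a given leader form an open set.

Let $g_{jk}(\theta)=-\operatorname{Im}(a_{jk}e^{i\theta})$. Let $I_{kj}$ be the set of angles at which $g_{jk}>g_{lk}$ for all $l\in\{0,\dots,n\}\setminus\{j\}$. It is an open arc of length $2\pi p_{kj}$, possibly empty. Let $I_{kj}(R)$ consist of its points at distance at least $1/\log R$ from its ends.

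If $I_{kj}$ is nonempty, each $g_{jk}-g_{lk}$ with $l\neq j$ is a nonzero sinusoid that is positive on $I_{kj}$. Hence
$$
g_{jk}(\theta)-g_{lk}(\theta)\ge\kappa/\log R\qquad(\theta\in I_{kj}(R),\ l\ne j). \tag{8}
$$

**Lemma 4.1** *Let $x$ be a spike with leader $k$, height $R\ge R_0$ and phase $\theta\in I_{kj}(R)$. If $j=0$, then $\|\vec\sigma(Ax)\|<1$. If $j\ge1$, then $\vec\sigma(Ax)$ is a spike with leader $j$ and height greater than $F_-(R)$.*

*Proof.* Let $\ell_l$ be the logarithm of the modulus of the $l$th coordinate of $\vec\sigma(Ax)$, and let $\ell_0=0$. Then $\ell_l=Rg_{lk}(\theta)+O(R/(\log R)^2)$. By (8), $\ell_j-\ell_l>\sqrt R$ for all $l\ne j$. This settles the case $j=0$.

If $j\ge1$, then $\sqrt R<\ell_j\le\alpha R$, and $e^{\ell_l-\ell_j}<e^{-\sqrt R}<\ell_j^{-2}$ for $l\neq j$. ∎

This lemma uses only (R1).

### Forgetting the Phase

Let $w$ be a spike with leader $k$, height $R$ and phase $\phi$. Then $D(u)w$ is a spike with phase $\phi+b_ku$. Define a row vector $q(w)$ by
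$$
q_j(w)=\mathbb P(\phi+b_ku\in I_{kj}),\qquad 1\le j\le n,
$$
and put $q(w)=0$ if $w$ is not a spike. Clearly $q(w)\mathbf 1\le1$.

As a function of $\phi$, $q_j$ is continuous and has mean $p_{kj}$. It is positive when $p_{kj}>0$, because $f>0$. Therefore
$$
q_j(w)\ge\kappa\,p_{kj}. \tag{9}
$$
Let $G_j$ be the event $\phi+b_ku\in I_{kj}(R)$, and let $G=G_1\cup\dots\cup G_n$.

**Lemma 4.2** *For a spike $w$ of height $R\ge R_0$, each of the following holds with error $O(1/\log R)$:*
$$
\mathbb P(G\cup G_0)\approx1,\qquad \mathbb P(G)\approx q(w)\mathbf 1,\qquad \mathbb E\big[q(w^+)1_G\big]\approx q(w)Q .
$$

*Proof.* By (7), $b_ku$ has a bounded density modulo $2\pi$. Trimming the arcs $I_{kj}$ thus costs probability $O(1/\log R)$. This proves the first two statements, and shows that $\mathbb P(G_j)=q_j(w)+O(1/\log R)$ for $j\geq1$.

Fix $j,l\ge1$. On $G_j$, Lemma 4.1 shows that $w^+$ is a spike with leader $j$. Its phase is
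$$
\Phi(u)=\operatorname{Re}\sum_r a_{jr}w_re^{ib_ru}.
$$
So $q_l(w^+)=h(\Phi(u))$, where $h$ is continuous and $2\pi$-periodic, takes values in $[0,1]$, and has mean $p_{jl}$. Let $H$ be a periodic primitive of $h-p_{jl}$ with $|H|\le2\pi$. We have
$$
\Phi'(u)=b_kR\,g_{jk}(\phi+b_ku)+O\big(R/(\log R)^2\big),\qquad |\Phi''|\le KR .
$$
Since $g_{0k}=0$, (8) gives $|\Phi'|\ge\kappa R/\log R$ on $G_j$.

As a set of inputs, $G_j$ consists of at most one interval $J$ in each period of length $2\pi/|b_k|$. Integration by parts gives
$$
\left|\int_J\big(h(\Phi)-p_{jl}\big)f\,du\right|
=\left|\int_J\frac{f}{\Phi'}\,d(H\circ\Phi)\right|
\le K\,\frac{(\log R)^2}{R}\Big(\sup_Jf+\operatorname{Var}_Jf\Big).
$$
Summing over $J$ with the help of (7), we obtain
$$
\mathbb E\big[q_l(w^+)1_{G_j}\big]=\mathbb P(G_j)\,p_{jl}+O\big((\log R)^2/R\big).
$$
Now sum over $j$. ∎

### Producing a Leader

Nazarov's form of Turán's inequality [9] states the following. Let $\Lambda$ be a linear combination of $N$ functions $e^{i\lambda u}$ with real $\lambda$, let $J$ be a unit interval, and let $E\subset J$ have positive measure. Then
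$$
\sup_J|\Lambda|\le(K_0/|E|)^{N-1}\sup_E|\Lambda| ,
$$
where $K_0$ is an absolute constant.

**Lemma 4.3** *Let $\|w\|=R\ge R_0$, and let $Z(w)$ be the set of inputs for which $\|w^+\|>e$ but $w^+$ is not a spike. Then $Z(w)$ meets each unit interval in a set of measure at most $KR^{-1/(4n-2)}$. In particular, $\mathbb P(u\in Z(w))\le K/\log R$.*

*Proof.* For $j\ne l$, let $\Lambda(u)=\log|w_j^+|-\log|w_l^+|$. By (5) and (R2), $\Lambda$ is a combination of the $2n$ distinct functions $e^{\pm ib_ku}$. Its coefficients have moduli $\frac12|a_{jk}-a_{lk}||w_k|$, and by (R1) the largest of these is at least $\kappa R$.

These functions are linearly independent on $[0,1]$, and translation preserves the moduli of the coefficients. So $\sup_J|\Lambda|\ge\kappa R$ on every unit interval $J$. By Nazarov's inequality, $|\Lambda|\le\sqrt R$ only on a subset of $J$ of measure at most $KR^{-1/(4n-2)}$.

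Outside these subsets, the largest coordinate of $w^+$ exceeds all the others in modulus by a factor of at least $e^{\sqrt R}>(\alpha R)^2$. If $\|w^+\|>e$, this makes $w^+$ a spike. The last claim follows from (7). ∎

### Sustaining a Burst

A *burst of length $m$* is a run of $m$ consecutive steps, starting from a spike of height $R\ge R_0$, at each of which the event $G$ occurs. After $r$ steps of a burst, the state is a spike of height at least $F_-^r(R)$.

**Lemma 4.4** *From a spike with leader $k$ and height $R\ge R_0$, a burst of length $m$ begins immediately with probability at least*
$$
\kappa\,s_k(m)-K\,s(m)/\log R .
$$

*Proof.* Let $\mathcal B_r$ be the event that the first $r$ steps form a burst, and put $\nu_r=\mathbb E[q(w(r))1_{\mathcal B_r}]$. By Lemma 4.2 and (6),
$$
\nu_{r+1}=\nu_rQ+O(4^{-r}/\log R).
$$
By (2),
$$
\sum_{r<m}4^{-r}s(m-1-r)\le s(m)\sum_{r\ge0}4^{-r}2^{r+1}=4s(m). \tag{10}
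$$
Hence
$$
\mathbb P(\mathcal B_m)\ge\nu_m\mathbf 1\ge\nu_0Q^m\mathbf 1-Ks(m)/\log R .
$$
Finally, (9) and (2) give $\nu_0Q^m\mathbf 1\ge\kappa s_k(m+1)\ge\frac12\kappa s_k(m)$. ∎

There is a matching upper bound, valid from every state.

**Lemma 4.5** *Let $T_m=F_+^m(R_0)$. For every $w(0)$ and all $t\ge m$,*
$$
\mathbb P(\|w(t)\|>T_m)\le Ks(m).
$$

*Proof.* By the Markov property we may take $t=m$. The events $L_r=\{\|w(r)\|>T_r\}$ decrease with $r$. By Lemma 4.3 and (6), the probability that $L_r$ occurs while $w(r)$ is not a spike is at most $K4^{-r}$.

Suppose that $L_r$ occurs and that $w(r)$ is a spike. By Lemma 4.1, $L_{r+1}$ excludes $G_0$ at the next step. So $L_{r+1}$ implies $G$, except on an event of conditional probability at most $K4^{-r}$.

Put $\mu_r=\mathbb E[q(w(r))1_{L_r}]$. Lemma 4.2 now gives, coordinate by coordinate,
$$
\mu_{r+1}\le\mu_rQ+K4^{-r}\mathbf 1^{T},\qquad \mathbb P(L_{r+1})\le\mu_r\mathbf 1+K4^{-r}.
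$$
The first inequality and (10) yield $\mu_r\mathbf 1\le Ks(r)$. Since $4^{-r}\le s(r)\le 2s(r+1)$, the second yields $\mathbb P(L_{r+1})\le Ks(r+1)$. ∎

## 5 The Long Run

We now prove Theorem 1.

### Starting a Burst

**Lemma 5.1** *Under the hypotheses of Theorem 1, there are $\kappa>0$ and sets $S_m$ of neurons, $m\geq0$, with the following properties. First, $s_k(m)\ge\kappa s(m)$ for all $k\in S_m$. Second, from every $w$, suitable inputs lead to arbitrarily high spikes with leader in $S_m$.*

*Proof.* By instability, we can first reach a vector $w$ for which $R=\|w\|$ is as large as we like. Let $|w_k|=R$.

*Case (a).* Let $S_m$ be the set of all neurons. The first property is trivial if $Q$ is stochastic. If $Q$ is irreducible, then for any $j,l$ there is $d<n$ with $(Q^d)_{jl}>0$. Hence $s_j(m)\ge s_j(m+d)\ge\kappa s_l(m)$.

For the second property, choose $j$ with $a_{jk}\ne0$, which is possible by (R1). Put $\Lambda(u)=\log|w_j^+|$ and $M=\sup\Lambda$. The trigonometric sum $M-\Lambda$ is nonnegative and has mean $M$, so none of its coefficients exceeds $M$ in modulus. Thus $M\ge|a_{jk}|R/2$.

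Since $|\Lambda'|\le KR$, we have $\Lambda\ge\kappa R$ on an interval whose length is bounded below independently of $R$. For large $R$, Lemma 4.3 shows that this interval contains an input outside $Z(w)$. That input produces a spike of height at least $e^{\kappa R}$.

*Case (b).* By Kronecker's theorem, the matrices $D(u)$ are dense among the diagonal unitary matrices. Since $A$ is real, (5) becomes
$$
\big(\log|w_j^+|\big)_j=A\xi,\qquad \xi=-\operatorname{Im}D(u)w, \tag{11}
$$
and $\xi$ can be brought arbitrarily close to any real vector with $|\xi_l|\le|w_l|$ for all $l$.

Taking $\xi$ near $\pm Re_k$, we can make any prescribed coordinate $l$ large at the next step, because $a_{lk}\neq0$. Suppose that $j\geq1$ and $p_{lj}>0$. For one choice of sign, $\pm a_{jl}$ is positive and strictly exceeds all the other $\pm a_{rl}$. A further step, with $\xi$ near $\pm|w_l|e_l$, therefore produces a high spike with leader $j$.

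Now choose $l$ with $s_l(m+1)=s(m+1)$. Since $s_l(m+1)=\sum_{j\ge1}p_{lj}s_j(m)$, some $j$ with $p_{lj}>0$ satisfies $s_j(m)\ge s(m+1)\ge s(m)/2$. Take $S_m=\{j\}$. ∎

Fix a large $R_1\ge R_0$, and let $U_m$ be the set of spikes with leader in $S_m$ and height greater than $R_1$. By Lemma 4.4, a burst of length $m$ begins from any point of $U_m$ with probability at least $\kappa s(m)$.

The sets $U_m$ are open, and only finitely many of them are distinct. For each $w$ and $m$, Lemma 5.1 and the positivity of $f$ give a time $t$ with $\mathbb P_w(w(t)\in U_m)>0$. By Fatou's lemma, this probability is lower semicontinuous in $w$. Compactness therefore yields the following statement.

> **(∗)** For each compact $X\subset\mathbb C^n$ there are $N$ and $\kappa_X>0$ such that, for all $w(0)\in X$ and all $m$, a burst of length $m$ begins at some time $t\le N$, from a height greater than $R_1$, with probability at least $\kappa_Xs(m)$.

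### The Case $\rho=1$

Here $s(m)=1$ for all $m$. Let $\mathcal E$ be the event that an infinite burst begins at some time. It is invariant under time shifts. Put $v(w)=\mathbb P_w(\mathcal E)$ and $X=\{\|w\|\le R_1\}$. We bound $v$ from below in three steps.

First, the events in (∗) decrease with $m$, and their intersection is contained in $\mathcal E$. So $v\ge\kappa_X$ on $X$.

Next, start from a spike of height greater than $R_1$. By Lemma 4.2 and (6), the probability that $G$ eventually fails, and that $G_0$ does not occur at the first failure, is at most $K\sum_r4^{-r}/\log R_1\le1/2$. Otherwise either the burst is infinite or the chain enters $X$. So $v\ge\kappa_X/2$ at such spikes.

From any remaining state, Lemma 4.3 shows that $w^+$ is a spike or lies in $X$ with probability at least $1/2$. So $v\ge\kappa_X/4$ everywhere.

By Lévy's zero-one law, $v(w(t))\to1_{\mathcal E}$ almost surely. Hence $\mathcal E$ has probability one. Along an infinite burst, each step takes a height $R$ to a height between $F_-(R)$ and $F_+(R)$. Part 1 follows from (6).

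### The Case $\rho<1$

By (6) there is a constant $m_0$ such that $T_m<R$ whenever $m=\log^*R-m_0\ge0$. The upper bound in (3) follows from Lemma 4.5 and (2). For the remaining, bounded, values of $R$ it is trivial.

For the lower bound, use Lemma 4.5 to choose $m_1$ such that, from every state, $w(m_1)$ lies in $X=\{\|w\|\le T_{m_1}\}$ with probability at least $1/2$. Put $m=\log^*R$, and apply (∗) to bursts of length $m+N$. With probability at least $\frac12\kappa_Xs(m+N)\ge\kappa s(m)$, the vector $w(m_1+N+m)$ is a spike of height at least
$$
F_-^m(R_1)>\exp^m(1)\ge R .
$$
This holds from every initial state, so by the Markov property it holds at every later time as well. This proves (3), with $t_0=m_1+N+1$.

The upper bound makes the laws of $x(t)$ tight, and the transition map in (1) is continuous. The Krylov–Bogolyubov theorem then provides a stationary distribution. Integrating (3) over $x_0$ shows that every stationary distribution satisfies it.

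To prove (4), let $\beta=1/\log(1/\rho)$ and $0<\varepsilon<1$. For $m=\lceil(1+\varepsilon)\beta\log t\rceil$, (3) gives
$$
\mathbb P\big(\log^*\|x(t)\|>m\big)\le Ks(m)=t^{-1-\varepsilon+o(1)} .
$$
For $m=\lfloor(1-\varepsilon)\beta\log t\rfloor$, apply (3) to consecutive blocks of $m+t_0$ steps. This gives
$$
\mathbb P\Big(\log^*\max_{t'\le t}\|x(t')\|\le m\Big)\le\big(1-\kappa s(m)\big)^{\lfloor t/(m+t_0)\rfloor}\le\exp\big(-t^{\varepsilon+o(1)}\big).
$$
Both bounds are summable in $t$, and the Borel–Cantelli lemma proves (4).

Finally, suppose that $C$ has no zero entries. Then $|Cx|\le K\|x\|$ for all $x$, and $|Cx|\ge\kappa\|x\|$ for all sufficiently high spikes. In both cases of the theorem, the lower bounds were obtained on such spikes. Constant factors change $\log^*$ by $O(1)$, so by (2) the estimates pass to $|y|$. ∎

## 6 Escape Without Noise

We prove Theorem 2. The nested squares are those of McMullen [8]. The additional ingredient is a family of curves in $\mathbb C^n$ that the dynamics preserves.

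Let $S$ be a closed set, and put
$$
M=2\max_{j,k}|a_{jk}|\Big/\min\{|a_{jk}|:a_{jk}\ne0\}.
$$
A *sheet* with leader $k\in S$ is a holomorphic map $\zeta:\Delta\to\mathbb C^n$, defined on an open unit square with sides parallel to the axes, such that

- $\zeta_k(z)=z$, and $|\zeta_l'|\le M$ for all $l$;
- $\vec\sigma(\zeta(z))$ is a spike with leader $k$ for every $z\in\Delta$.

The phase of this spike is $\operatorname{Re}z$. The heights lie in $[R,eR]$, where $R$ is their infimum. We take $R$ large.

For a given input $u$, the next state is $\vec\sigma(\zeta^+(z))$, where $\zeta^+=A\vec\sigma(\zeta)+Bu$. Differentiation gives
$$
(\zeta_l^+)'(z)=ie^{iz}\big(a_{lk}+O((\log R)^{-2})\big). \tag{12}
$$

The points of $\Delta$ whose real part lies in the interior of $I_{kj}(R)$ form an open rectangle $\Pi_j$. It is empty unless $j\in S$, because $S$ is closed. These rectangles cover $\Delta$ except for area $O(1/\log R)$.

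On a nonempty $\Pi_j$ put $\psi=\zeta_j^+$. Since $a_{jk}\ne0$, (12) shows that $|\psi'|\asymp R$ and that $\arg\psi'$ varies by less than $\pi$. As $\Pi_j$ is convex, $\psi$ is injective on it.

Let $\Delta'$ be a square of the unit grid that is contained in $\psi(\Pi_j)$. Then $\zeta^+\circ\psi^{-1}$ is a sheet on $\Delta'$, with leader $j$ and heights at least $F_-(R)$. Indeed, the bound on its derivatives follows from (12), and the spike property from Lemma 4.1. Call $\psi^{-1}(\Delta')$ a *cell*.

By Koebe's one-quarter theorem, the cells cover almost every point of $\Pi_j$ at distance greater than $K/R$ from its boundary. So the cells cover $\Delta$ except for area $O(1/\log R)$. Each cell has diameter $O(1/R)$, and by (12) the oscillation of $\log|\psi'|$ on it is $O((\log R)^{-2})$.

Repeat the construction on each new sheet with the next input, and pull all cells back to $\Delta$. A cell of generation $m$ is mapped onto a unit square by a composition $\Psi$ of $m$ maps of the type $\psi$. By the chain rule and (6), the oscillation of $\log|\Psi'|$ on this cell is at most
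$$
K\sum_{r\ge0}\big(\log F_-^r(R)\big)^{-2}\le1 .
$$
The cells of generation $m+1$ therefore fill all but a fraction $K4^{-m}/\log R$ of it. For large $R$, at least half the area of $\Delta$ belongs to cells of every generation. By (6), the corresponding orbits satisfy $\log^*\|x(t)\|=t+O(1)$.

To start the construction, choose $k\in S$ and fix the coordinates $x_l$, $l\ne k$, in the punctured unit disc. Let $\zeta_k=z$, let the other $\zeta_l$ be the corresponding constants, and place $\Delta$ far down in the lower half-plane. The values $x_k=e^{iz}$ that give such orbits then fill an area of at least $R^2/2$. Since $R$ is arbitrary, Fubini's theorem completes the proof. ∎

## 7 Wide Random Networks

We prove Theorem 3. Write $A=\tau_n\Gamma$. By standard Gaussian estimates (see [13]) and a union bound, the following hold with probability tending to one:

- all rows of $\Gamma$ have $\ell^1$ norm $(1+o(1))\,n\sqrt{2/\pi}$, uniformly;
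- all entries of $\Gamma$ have modulus at most $\log n$, and its spectral norm is at most $3\sqrt n$;
- every column of $\Gamma$ has an entry above $1$ and an entry below $-1$.

### Below the Threshold

Choose $\delta>0$ with $(1+\delta)g_n<1-3\delta$ for all large $n$. The set
$$
X=\Big\{x:\ \sum_j\big(|x_j|-1-\delta\big)_+\le n^{1-\delta}\Big\}
$$
is bounded and contains $0$. We show that it is invariant.

For $x\in X$, write $-\operatorname{Im}x=\xi'+\xi''$, with $\|\xi'\|\le1+\delta$ and $\|\xi''\|_1\le n^{1-\delta}$. Whatever the input, the next state satisfies $\log|x_j^+|=(A\xi')_j+(A\xi'')_j$. The properties above give
$$
\|A\xi''\|=o(1),\qquad \|A\xi'\|\le(1-2\delta)\log n,\qquad \|A\xi'\|_2=O(\log n).
$$
By the first and third bounds, only $O((\log n)^2)$ coordinates of $x^+$ exceed $1+\delta$ in modulus. By the first and second, none exceeds $2n^{1-2\delta}$. Thus $x^+\in X$ for large $n$.

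### Above the Threshold

Choose $\delta>0$ with $g_n>1+2\delta$ for all large $n$. The network is almost surely regular. Since every column has entries of both signs, $Q$ is stochastic.

To prove instability, we steer from an arbitrary $w$ by means of (11). A step with $\xi$ near $0$ brings all the moduli close to $1$. A second step, with $\xi$ near the sign vector of the first row of $A$, makes $|w_1|\ge n^{1+\delta}$.

From then on, if $|w_k|=R\ge n^{1+\delta}$, a step with $\xi$ near $Re_k$ produces a coordinate of modulus at least $e^{\tau_nR}\ge e^{R/n}\ge2R$. The reachable set is therefore unbounded. ∎

## 8 Topics for Further Study

Theorem 1 does not cover complex matrices for which $Q$ is reducible and not stochastic. Lemmas 4.4 and 4.5 still apply to regular networks of this kind. What is missing is a description of the leaders that inputs can produce.

We have not proved a converse to Theorem 2. One would like to know whether the escaping set of an unforced network with $\rho<1$ has measure zero, as it does for $n=1$. We have also not addressed uniqueness of the stationary distribution.

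The constants in (∗) come from compactness, so the theorems do not estimate the waiting time for the first burst. It may be very long near the threshold of Theorem 3, where our argument requires a single input to align $n$ phases.

## 9 Two Examples

We apply Theorem 1 to the two test networks of [7], with inputs as in that theorem. Both networks are regular, and in both $C$ has no zero entries. The conclusions concern long runs, and do not conflict with the short simulations reported in [7].

**Example 9.1** The network of [7, Example 7.1] has
$$
A=\begin{pmatrix}0.5&-0.6&0.1\\1.3&0.5&1.0\\0.4&1.0&0.2\end{pmatrix},\qquad
B=\begin{pmatrix}1.03\\2.7\\3.2\end{pmatrix},\qquad\text{so that}\qquad
Q=\frac12\begin{pmatrix}0&1&0\\1&0&1\\0&1&0\end{pmatrix}.
$$
It is unstable, by Lemma 2.1(b) with $k=1$. The matrix $Q$ is irreducible and $\rho=2^{-1/2}$. The network therefore has a stationary regime, in which
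$$
\mathbb P(|y|>R)\asymp2^{-\frac12\log^*R}.
$$
Almost surely, the largest output up to time $t$ is a tower of $(2+o(1))\log_2t$ exponentials.

**Example 9.2** The network of [7, Example 7.2] has
$$
A=\begin{pmatrix}0.5&-0.1&-0.6&-0.3\\0&0.4&0.5&0\\0.7&1.0&0.2&0.3\\-1.0&0.8&0.6&0.1\end{pmatrix},\qquad
B=\begin{pmatrix}0.2\\1.0\\1.9\\2.3\end{pmatrix}.
$$
It is unstable, by Lemma 2.1(b) with $k=2$, since $0.4>1/e$. Every column has entries of both signs, so the zero entries are not vertices and $Q$ is stochastic. From every initial state, almost surely
$$
\log^*|y(t)|=t+O(1).
$$

## References

[1] Bergweiler, W., "Lebesgue measure of Julia sets and escaping sets of certain entire functions," arXiv:1708.02819, 2017.

[2] Bergweiler, W., and I. Chyzhykov, "Lebesgue measure of escaping sets of entire functions of completely regular growth," arXiv:1510.03628, 2015.

[3] Bergweiler, W., and L. Rempe, "The escaping set in transcendental dynamics," arXiv:2507.11370, 2025.

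[4] Cui, W., J. Huang, and J. Wang, "Dynamical (non-)recurrence of escaping exponential maps," arXiv:2609.03610, 2026.

[5] Eremenko, A.E., and M.Yu. Lyubich, "Dynamical properties of some classes of entire functions," *Ann. Inst. Fourier* 42 (1992), pp. 989–1020.

[6] Kesten, H., "Random difference equations and renewal theory for products of random matrices," *Acta Math.* 131 (1973), pp. 207–248.

[7] Koplon, R., and E.D. Sontag, "Using Fourier-neural recurrent networks to fit sequential input/output data," *Neurocomputing* 15 (1997), pp. 225–248.

[8] McMullen, C., "Area and Hausdorff dimension of Julia sets of entire functions," *Trans. Amer. Math. Soc.* 300 (1987), pp. 329–342.

[9] Nazarov, F.L., "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.* 5 (1994), pp. 663–717.

[10] Sixsmith, D.J., "Julia and escaping set spiders' webs of positive area," arXiv:1309.3099, 2013.

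[11] Sompolinsky, H., A. Crisanti, and H.J. Sommers, "Chaos in random neural networks," *Phys. Rev. Lett.* 61 (1988), pp. 259–262.

[12] Urbański, M., and A. Zdunik, "Random non-hyperbolic exponential maps," arXiv:1805.08050, 2018.

[13] Vershynin, R., *High-Dimensional Probability*, Cambridge University Press, 2018.
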